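\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\title{Monotone smoothed sign tests and their optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine what can be gained by smoothing the sign test, if a larger observation is never to weaken the evidence for a positive shift. Every nonrandomized, permutation invariant $p$-value for a quantile with this monotonicity has a size error of order at least $n^{-3/2}$, even for real analytic densities. Among scale invariant tests we find the minimax error with its exact constant. It is attained, in an asymptotically unique way, by smoothing over the single spacing which contains the origin. This test needs no bandwidth, and its error for smooth symmetric densities is $O(n^{-5/2})$. We also obtain the second order power envelope of all monotone tests for the median. It is attained by a uniform kernel with an explicit bandwidth of order $n^{-1/2}$.
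\end{abstract}

\section{Introduction}

Let $X_1,\cdots,X_n$ be a random sample from $F(x-\theta)$, where $F$ is an unknown continuous distribution function with $F(0)=q$, and $0<q<1$ is fixed. Thus $\theta$ is a $q$-quantile, and the case $q=\frac12$ contains the one-sample location problem with a symmetric density. For testing $H_0:\theta=0$ against $H_1:\theta>0$, the sign test uses
$$S=\sum_{i=1}^nI(X_i>0).$$
Its null distribution is binomial whether or not $F$ is symmetric. However, its attainable levels are of order $n^{-1/2}$ apart, and its $p$-value jumps by this amount when an observation crosses the origin.

Smoothed sign tests were proposed by Brown et al.~\cite{BHY} and by Maesono, Moriyama \& Lu~\cite{MML}. The latter authors use
$$\widetilde S=n-\sum_{i=1}^nK(-X_i/h_n),$$
where $K$ is the integral of a symmetric kernel and $h_n=cn^{-d}$, $\frac14<d<\frac12$. This statistic has the Pitman efficiency of $S$. For symmetric $F$ they give an approximation to its null distribution which is free of $F$ and has remainder $o(n^{-1})$, under the condition $\int uK(u)dK(u)=0$. This integral equals $\frac12\int K(1-K)du$, so $K$ cannot be monotone, and raising an observation may turn a rejection into an acceptance. They also leave open the criterion by which the bandwidth should be chosen.

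This raises two questions. How close to distribution-free can a smoothed sign test be if it remains monotone? How much power can it gain, and with which kernel and bandwidth? We answer both over all monotone tests, whatever the form of the statistic.

Earlier work on the first question is mostly stated for confidence intervals. Hettmansperger \& Sheather~\cite{HS} and Nyblom~\cite{Ny} interpolate between adjacent order statistics. Beran \& Hall~\cite{BH} obtained coverage error $O(n^{-1})$ for a simple linear interpolation. Ho \& Lee~\cite{HL} reduced this to $O(n^{-3/2})$ by analytic or Monte Carlo calibration, and to $O(n^{-25/14})$ by a smoothed bootstrap. Goldman \& Kaplan~\cite{GK} obtained $O(n^{-3/2}\log^3n)$ for a calibrated version of the interval of Hutson~\cite{Hu}. These results concern particular constructions, and we know of no lower bound over all monotone procedures. Minimax coverage error has been studied in other problems by Hall \& Jing~\cite{HJ} and Calonico et al.~\cite{CCF}. As for the second question, Reiss~\cite{Re} and Falk~\cite{Fa} showed that averaging order statistics improves on the sample quantile at second order.

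The procedures which turn out to be optimal are of these familiar types. Our contribution is the set of matching bounds for all their monotone competitors. In Section 2 we show that $n^{-3/2}$ cannot be improved, find the exact constant under scale invariance, and prove that the optimal test is asymptotically unique. The main tool is a sharp variance inequality for monotone functions of exponential spacings. In Section 3 we obtain the power envelope and the optimal bandwidth. Section 4 gives a numerical example, and the proofs are collected in the Appendices.

\section{Size of monotone tests}

In this section a {\it test} is a Borel rejection region $A\subset\mathbb R^n$ which is invariant under permutations of the coordinates. It is {\it monotone} if $x\in A$ and $y_i\ge x_i$ for all $i$ imply $y\in A$. It is {\it scale invariant} if $cA=A$ for every $c>0$. A $p$-value is said to have these properties if all the regions $\{p\le\alpha\}$ have them. We write $P_F$ for the probability under $H_0$, $V$ for a variance, and $O(n^{-\infty})$ for a term which is $O(n^{-j})$ for every $j$.

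Let $\pi_k=P_F(S=k)$ and $\Pi_k=P_F(S\ge k)$. For a level $\alpha$, let us write
\begin{equation}
\alpha=\Pi_{k+1}+\gamma\pi_k\quad(0\le\gamma\le1),\qquad \Gamma_n(\alpha)=\pi_k\gamma(1-\gamma).\label{level}
\end{equation}
Here $\gamma$ is the randomization probability of the exact sign test. The function $\Gamma_n$ is 1-Lipschitz, vanishes precisely at the attainable levels of $S$, and satisfies
$$\max_\alpha\Gamma_n(\alpha)\sim\frac{1}{4\sqrt{2\pi nq(1-q)}}.$$

We call $F$ {\it regular} if it has a continuously differentiable density $f$ near 0 with $f(0)>0$. Its quantile function then satisfies
\begin{equation}
f(0)F^{-1}(q+u)=u+\lambda(F)u^2+o(u^2),\qquad \lambda(F)=-\frac{f'(0)}{2f(0)^2}.\label{quantile}
\end{equation}
The number $\lambda(F)$ is a scale-free measure of local asymmetry. At the median it is 0 for symmetric distributions and 1 for the exponential distribution.

We first describe the optimal test. If $S=k$ with $1\le k\le n-1$, put $l=n-k$ and let $-b=X_{(l)}\le0<X_{(l+1)}=a$ be the order statistics on either side of the origin. We use the smoothed statistic $S-\frac12+a/(a+b)$ and compute its $p$-value under the uniform distribution on $(-q,1-q)$. This gives
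$$p^*=\Pi_{k+1}+\pi_kH_k(a/b),\qquad
H_k(c)=\int_0^1l(1-y)^{l-1}\Bigl(1-\frac{cqy}{1-q}\Bigr)_+^kdy,$$
with $H_k(\infty)=0$. We put $p^*=\Pi_1$ if $S=0$ and $p^*=\Pi_n$ if $S=n$. Then $p^*$ is monotone, scale invariant, and continuous at every sample with at most one zero. Also $\Pi_{S+1}\le p^*\le\Pi_S$, so it has the Pitman efficiency of the sign test.

\begin{theorem}
If $F$ is regular, then uniformly in $0<\alpha<1$,
$$P_F(p^*\le\alpha)=\alpha+\{2\lambda(F)+o(1)\}\frac{\Gamma_n(\alpha)}{n}+O(n^{-\infty}).$$
If in addition $f'(0)=0$ and $f'$ is Lipschitz near $0$, then
$$\sup_\alpha|P_F(p^*\le\alpha)-\alpha|=O(n^{-5/2}).$$
\end{theorem}

The second statement covers the symmetric model of \cite{MML} whenever $f''$ is bounded near the origin.

For the lower bounds a one-parameter family is enough. Fix $\kappa>0$. Let $F_0$ have a positive, continuously differentiable, log-concave density $f_0$ on $\mathbb R$, with $F_0(0)=q$, $f_0(0)=1$ and $f_0'(0)=0$. For $q=\frac12$ we may take a rescaled normal or logistic distribution. For $|t|\le\kappa$, let $F_t$ be the distribution of
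\begin{equation}
Z+tv(Z),\qquad Z\sim F_0,\qquad v(z)=\frac{\sqrt{1+16\kappa^2z^2}-1}{8\kappa^2}.\label{family}
\end{equation}
We have $|tv'|<\frac12$ and $v(z)\sim z^2$ at the origin. Hence $F_t$ is regular, $F_t(0)=q$ and $\lambda(F_t)=t$. Its density is real analytic if $f_0$ is. Let us write $P_t=P_{F_t}$ and define the size error
$$\Delta_n(A,\alpha)=\sup_{|t|\le\kappa}|P_t(A)-\alpha|.$$
The competing tests are allowed to depend on $F_0$ and $\kappa$.

\begin{theorem}
There is a constant $c>0$, depending only on $F_0$ and $\kappa$, such that for all $n$, all $\alpha$ and all monotone tests $A$,
$$\Delta_n(A,\alpha)\ge c\,n^{-1/2}\,\Gamma_n(\alpha)^2.$$
In particular, there is $c'>0$ such that every monotone $p$-value satisfies
$$\sup_{\alpha}\sup_{|t|\le\kappa}|P_t(p\le\alpha)-\alpha|\ge c'n^{-3/2}.$$
\end{theorem}

Our main result gives the exact constant for tests which do not depend on the unit of measurement.

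\begin{theorem}
{\rm(i)} Let the infimum be taken over all monotone scale invariant tests. Then, uniformly in $0<\alpha<1$,
$$\inf_A\Delta_n(A,\alpha)=\{2\kappa+o(1)\}\frac{\Gamma_n(\alpha)}{n}+O(n^{-\infty}),$$
and the error of the test $\{p^*\le\alpha\}$ has the same expansion.\\
{\rm(ii)} Assume that $\liminf\sqrt n\,\Gamma_n(\alpha_n)>0$. If $A_n$ are monotone scale invariant tests with $\Delta_n(A_n,\alpha_n)\le\{2\kappa+o(1)\}\Gamma_n(\alpha_n)/n$, then
$$\int_{-\kappa}^{\kappa}P_t\bigl(A_n\,\triangle\,\{p^*\le\alpha_n\}\bigr)dt=o(n^{-1/2}).$$
\end{theorem}

Taking the supremum over $\alpha$, we get for monotone scale invariant $p$-values
$$\inf_p\ \sup_{\alpha}\sup_{|t|\le\kappa}|P_t(p\le\alpha)-\alpha|\sim\frac{\kappa}{2\sqrt{2\pi q(1-q)}}\;n^{-3/2}.$$
The same $p^*$ attains this for every $F_0$ and $\kappa$. In (ii), the event $\{S=k\}$ on which the exact sign test randomizes has probability of order $n^{-1/2}$. Thus an optimal test must agree with $p^*$ on all but a vanishing fraction of that event.\\

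\noindent
{\bf Remark 1} For a monotone test, $P_t(A)$ is nondecreasing in $t$. The lower bounds therefore already hold for the two fixed distributions $F_{-\kappa}$ and $F_\kappa$. No smoothness assumption can give a monotone $p$-value the accuracy $O(n^{-25/14})$ mentioned in the Introduction.\\

\noindent
{\bf Remark 2} Let $1\le k\le n-1$ and $0<\gamma<1$ in (\ref{level}), and let $H_k(c_\alpha)=\gamma$. Inverting $p^*$ gives the lower confidence bound
\begin{equation}
\widehat\theta_L=\frac{c_\alpha X_{(n-k)}+X_{(n-k+1)}}{c_\alpha+1}.\label{bound}
\end{equation}
This is a calibrated interpolated bound of the type in \cite{HS,Ny,HL}. Any bound $\widehat\theta$ which is a symmetric, nondecreasing and scale equivariant function of the data defines a test $\{\widehat\theta>0\}$ covered by Theorem 3. Hence (\ref{bound}) has asymptotically minimax coverage error among these bounds. For a two-sided interval this applies to each tail separately; the two errors may cancel.\\

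\noindent
{\bf Remark 3} Permutation invariance is needed, since otherwise the order of the signs can serve as a randomizer. It also matters that the level is required under asymmetry, as it holds for $S$. If only symmetric $F$ are considered, signed rank statistics whose scores have distinct subset sums attain all multiples of $2^{-n}$. We do not determine the best constant without scale invariance.

\section{Power and the choice of bandwidth}

In this section $q=\frac12$, and $0<\alpha<1$ and $\delta>0$ are fixed. Let $\Phi$, $\phi$ and $z_{1-\alpha}$ be the standard normal distribution function, density and $(1-\alpha)$-quantile. We require the level to hold for $|\lambda(F)|\le\kappa$, up to $o(n^{-1/2})$. We measure power at the shift
$$\theta_n=\frac{\delta}{2f(0)\sqrt n}$$
of a distribution with $\lambda(F)=0$, which includes the alternatives of the symmetric location problem. The following bound needs no invariance and allows randomized tests.

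\begin{theorem}
Let $\psi_n:\mathbb R^n\to[0,1]$ be test functions which are nondecreasing in each coordinate, and whose size at $F_\kappa$ is at most $\alpha+o(n^{-1/2})$. Then their power at $F_0(x-\theta_n)$ is at most
\begin{equation}
\Phi(\delta-z_{1-\alpha})+\frac{\delta^2}{6\kappa\sqrt n}\,\phi(\delta-z_{1-\alpha})+o(n^{-1/2}).\label{envelope}
\end{equation}
\end{theorem}

To attain the bound without knowing $f(0)$, we apply the uniform kernel to the ranks. For a positive integer $m$, let us define
\begin{equation}
M=\frac1m\int_{r-m/2}^{r+m/2}X_{(\lceil s\rceil)}ds,\qquad
r=\frac n2-z_{1-\alpha}\sqrt{\frac n4-\frac m6}-\frac{\kappa m^2}{12n}.\label{trim}
\end{equation}
The test $\{M>0\}$ is monotone and scale invariant, and $M$ itself is the associated lower confidence bound.

\begin{theorem}
Assume that $F$ is regular and $m/\sqrt n\to\beta\in[0,\infty)$. Then
$$P_F(M>0)=\alpha-\frac{\{\kappa-\lambda(F)\}\beta^2}{6\sqrt n}\,\phi(z_{1-\alpha})+o(n^{-1/2}).$$
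If $\lambda(F)=0$, the power at $F(x-\theta_n)$ is
$$\Phi(\delta-z_{1-\alpha})+\frac{2\delta\beta-\kappa\beta^2}{6\sqrt n}\,\phi(\delta-z_{1-\alpha})+o(n^{-1/2}),$$
whereas that of $\{p^*\le\alpha\}$ is $\Phi(\delta-z_{1-\alpha})+o(n^{-1/2})$. In particular, the choice $m\sim\delta\sqrt n/\kappa$ attains the envelope {\rm(\ref{envelope})}.
\end{theorem}

\noindent
{\bf Remark 4} On the scale of the data, the optimal window has half-width
$$h_n\sim\frac{m}{2nf(0)}\sim\frac{\theta_n}{\kappa},$$
the shift to be detected divided by the asymmetry to be tolerated. This gives a criterion of the kind asked for in \cite{MML}. The variance falls by a relative amount of order $h_n$, while protecting the level costs a term of order $\kappa\sqrt n h_n^2$. The balance is at $d=\frac12$, just outside the range considered there. The gain over $p^*$ corresponds to about $m/3$ additional observations.

\section{Numerical example}

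The expansion of Theorem 1 can be compared with an exact calculation. Let $X_i+\log2$ be standard exponential, so that $q=\frac12$ and $\lambda=1$. Let $n=2k$ and $\alpha=\frac12$, which is the level where $\Gamma_n$ is largest. Then $\gamma=\frac12$ and $c_\alpha=1$. Given $S=k$, the variables $a$ and $b$ are independent with survival functions $e^{-kx}$ and $(2-e^x)_+^k$. It follows that
$$P_F\Bigl(p^*\le\frac12\Bigr)-\frac12=\pi_k\left\{k\int_0^1\frac{y^{k-1}}{1+y}dy-\frac12\right\}.$$
Table \ref{tab} shows that the leading term $\pi_k/(2n)$ is already accurate for $n=10$.

\begin{table}[h]
\caption{Absolute size errors for exponential data, $\alpha=\frac12$\label{tab}}
\begin{center}
\begin{tabular}{c|ccc}\hline
&$n=10$&$n=20$&$n=30$\\\hline
sign test, nearest level&0.12305&0.08810&0.07223\\
$p^*$, exact&0.01208&0.00438&0.00240\\
$p^*$, Theorem 1&0.01230&0.00440&0.00241\\\hline
\end{tabular}
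\end{center}
\end{table}

\section{Appendices}

The letters $c$ and $C$ denote positive constants which do not depend on $n$ or on the test. We call $k$ {\it central} if $|k-n(1-q)|\le n^{2/3}$. The other values of $S$ have total probability $O(n^{-\infty})$.\\

\noindent
{\bf Proof of Theorem 1} Write $\alpha$ as in (\ref{level}). The error is at most $\pi_k+\pi_0$, so we may assume that $k$ is central. The error then vanishes if $\gamma\in\{0,1\}$. Otherwise it equals
$$\pi_k\{P_F(L\ge y\mid S=k)-\gamma\},\qquad L=\log(a/b),\quad y=\log c_\alpha.$$
Condition on $S=k$, and put $\zeta=n\{F(a)-q\}$ and $\bar\zeta=n\{q-F(-b)\}$. Their joint density is
$$\frac{kl}{n^2q(1-q)}\Bigl(1-\frac{\zeta}{n(1-q)}\Bigr)^{k-1}\Bigl(1-\frac{\bar\zeta}{nq}\Bigr)^{l-1}.$$
It equals $\{1+o(1)\}e^{-\zeta-\bar\zeta}$ uniformly on the event $G:=\zeta+\bar\zeta\le\log^2n$, whose complement has probability $O(n^{-\infty})$. Put $L_0=\log(\zeta/\bar\zeta)$. On this event $(G,L_0)$ has density
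$$\{1+o(1)\}ge^{-g}\ell(x),\qquad \ell(x)=e^x/(1+e^x)^2.$$
By the definition of $H_k$ we have $P(L_0\ge y)=\gamma$. Integrating the density on each side of $y$, we get
\begin{equation}
\gamma=\frac{1+o(1)}{1+e^y}+O(n^{-\infty}),\qquad
\ell(y)=\{1+o(1)\}\gamma(1-\gamma)+O(n^{-\infty}).\label{gam}
\end{equation}
By (\ref{quantile}) there are constants $\varepsilon_n\to0$ with $|L-L_0-\lambda G/n|\le\varepsilon_nG/n$ on the same event. Since $|\ell'/\ell|\le1$, it follows that, uniformly in $y$,
$$P(L\ge y)-P(L_0\ge y)=\{\lambda+o(1)\}\frac{\ell(y)}{n}\int_0^\infty g^2e^{-g}dg+O(n^{-\infty}).$$
Together with (\ref{gam}), this proves the expansion. It is uniform over $F=F_t$, $|t|\le\kappa$, because (\ref{quantile}) is.

Under the additional assumption, $f(0)F^{-1}(q+u)=u+O(|u|^3)$, so that $|L-L_0|\le CG^2/n^2$. The same argument bounds the error by $C\Gamma_n(\alpha)/n^2+O(n^{-\infty})$. \hfill$\Box$\\

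\noindent
{\bf Preliminaries for Theorems 2 and 3} We use the Efron--Stein inequality (\cite{BLM}, Theorem 3.1). It states that the variance of a function of independent random elements is at most the sum, over these elements, of the expected conditional variance given all the others. We combine it with the following bound. If $Y,Y'$ are independent with distribution function $H$, and $g$ is a $C^1$ function into $[0,1]$, then
\begin{equation}
V\{g(Y)\}\le\tfrac12E|g(Y)-g(Y')|\le\int H(1-H)|g'|.\label{onedim}
\end{equation}

Let $A$ be a monotone test. For $\varepsilon>0$ and independent standard normal variables $N_i$, define
$$\psi(x)=P\{(x_1e^{\varepsilon N_1},\cdots,x_ne^{\varepsilon N_n})\in A\}.$$
This function is symmetric and nondecreasing, and it is scale invariant if $A$ is. On each open orthant it is a Gaussian convolution in the coordinates $\log|x_i|$. Hence it is smooth there, $|x_i\partial_i\psi|\le1/\varepsilon$, and $\psi\to I_A$ almost everywhere as $\varepsilon\to0$. Let $X_i=Z_i+tv(Z_i)$ as in (\ref{family}), and put
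$$\Omega_t=\frac{d}{dt}\psi(X)=\sum_iv(Z_i)\partial_i\psi(X)\ge0.$$
Then
\begin{equation}
\lim_{\varepsilon\to0}\int_{-\kappa}^{\kappa}E\Omega_t\,dt=P_\kappa(A)-P_{-\kappa}(A)\le2\Delta_n(A,\alpha).\label{total}
\end{equation}

Let $\gamma_j=P_t(A\mid S=j)$. Replacing a negative observation by a positive one shows that $\gamma_0\le\cdots\le\gamma_n$.

\begin{lemma}\label{layers}
Write $P_t(A)=\Pi_{k+1}+\gamma'\pi_k$, and put $x=\sum_{j<k}\pi_j\gamma_j$ and $y=\sum_{j>k}\pi_j(1-\gamma_j)$. Then $x-y=\pi_k(\gamma'-\gamma_k)$ and
$$\sum_j\pi_j\gamma_j(1-\gamma_j)\ge\pi_k\gamma'(1-\gamma')+\pi_k(\gamma'-\gamma_k)^2+\min(x,y).$$
In particular, the left side is at least $\Gamma_n(\alpha)-\Delta_n(A,\alpha)$.
\end{lemma}

\noindent
{\bf Proof} The identity follows from $P_t(A)=\sum\pi_j\gamma_j$. Put $g=\gamma_k$. By monotonicity, the left side is at least $\pi_kg(1-g)+(1-g)x+gy$. The first two terms on the right add up to $\pi_kg(1-g)+(1-2g)(x-y)$. The difference is $gx+(1-g)y\ge\min(x,y)$. For the last statement, choose $k$ with $0\le\gamma'\le1$ and recall that $\Gamma_n$ is 1-Lipschitz. \hfill$\Box$\\

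\noindent
{\bf Proof of Theorem 2} Put $D_i=\partial\psi(X)/\partial Z_i$, so that $0\le D_i\le\frac32\partial_i\psi(X)$. Let $\mu=(1-F_0)/f_0$ on $(0,\infty)$ and $\mu=F_0/f_0$ on $(-\infty,0)$. Log-concavity gives $\mu\le1$ and $f_0\le1$.

By symmetry, the conditional mean of $\psi$ given all the signs depends only on $S$. The Efron--Stein inequality given the signs, with (\ref{onedim}), therefore yields
$$E\,V(\psi\mid S)\le C\sum_iE\bigl[\,|F_0(Z_i)-q|\,\mu(Z_i)D_i\bigr].$$
Integrating by parts on each half-line, and discarding the nonnegative jump of $\psi$ at $Z_i=0$, we also have
$$q(1-q)\sum_iE[\mu(Z_i)D_i]\le\sum_iCov\{\psi,I(Z_i>0)\}=Cov(\psi,S)\le\frac{\sqrt n}{4}.$$
Since $\{F_0(z)-q\}^2\le\min(z^2,1)\le Cv(z)$, the Cauchy--Schwarz inequality gives
$$\{E\,V(\psi\mid S)\}^2\le C\sqrt n\,E\Omega_t.$$
We integrate over $t$ and let $\varepsilon\to0$. By (\ref{total}) and Lemma \ref{layers}, $(\Gamma_n-\Delta_n)_+^2\le C\sqrt n\,\Delta_n$. Thus either $\Delta_n\ge\Gamma_n/2$ or $\Gamma_n^2\le4C\sqrt n\,\Delta_n$, and the theorem holds in both cases. \hfill$\Box$\\

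The exact constant requires three more lemmas. The first is sharp in the limit where $\psi$ is the indicator of a wedge $\{\xi>c\bar\xi\}$.

\begin{lemma}\label{plane}
Let $\xi,\bar\xi$ be independent standard exponential variables. Let $\psi(\xi,\bar\xi)$ be a $C^1$ function from $(0,\infty)^2$ into $[0,1]$, nondecreasing in $\xi$ and nonincreasing in $\bar\xi$. With $w=\xi\,\partial\psi/\partial\xi$ and $\bar w=-\bar\xi\,\partial\psi/\partial\bar\xi$, we have
$$2V(\psi)\le E(w+\bar w)+E|w-\bar w|.$$
\end{lemma}

\noindent
{\bf Proof} The variables $G=\xi+\bar\xi$ and $U=\bar\xi/G$ are independent, $G$ has density $ge^{-g}$, and $U$ is uniform. For $0<\nu<1$, the set $B=\{\psi>\nu\}$ has the form $\{U<\tau(G)\}$, where $\tau=\tau_\nu$ takes values in $[0,1]$.

Increasing $\xi$ preserves $B$, so $g\tau(g)$ is nondecreasing. Increasing $\bar\xi$ preserves its complement, so $g\{1-\tau(g)\}$ is nondecreasing. Hence $\tau$ is locally Lipschitz, and $D=G\tau'(G)$ satisfies $-\tau\le D\le1-\tau$ almost surely. Treating $D\ge0$ and $D<0$ separately, we obtain
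\begin{equation}
2D^2-(1-2\tau)D\le|D|.\label{pointwise}
\end{equation}

Next we need the weighted Poincar\'e inequality $V\{\tau(G)\}\le ED^2$, which follows by a standard argument. For $g<g'$, the Cauchy--Schwarz inequality gives
$$\{\tau(g')-\tau(g)\}^2\le\Bigl(\frac1g-\frac1{g'}\Bigr)\int_g^{g'}s^2\tau'(s)^2ds.$$
We take the expectation over $\{G<G'\}$, where $G'$ is an independent copy of $G$, and use $E[(1/G-1/G')I(G<s<G')]=se^{-s}$.

Integration by parts in $G$ gives
$$E[(\xi-\bar\xi)I_B]=E[G\tau(1-\tau)]=2E[\tau(1-\tau)]+E[(1-2\tau)D].$$
Combining these facts with (\ref{pointwise}), we get
\begin{equation}
2V(I_B)=2E[\tau(1-\tau)]+2V(\tau)\le E[(\xi-\bar\xi)I_B]+E|G\tau_\nu'(G)|.\label{set}
\end{equation}

It remains to integrate (\ref{set}) over $\nu$. By convexity, $V(\psi)\le\int_0^1V(I_B)d\nu$. The first term on the right integrates to $E[(\xi-\bar\xi)\psi]=E(w+\bar w)$. For the second, write $\psi=\widetilde\psi(G,U)$. Then
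$$\int_0^1|\tau_\nu(g')-\tau_\nu(g)|d\nu=\int_0^1|\widetilde\psi(g',u)-\widetilde\psi(g,u)|du,$$
because both sides are the area between the same two graphs. By Fatou's lemma and Lebesgue's differentiation theorem, $\int|\tau_\nu'(g)|d\nu\le\int|\partial_g\widetilde\psi(g,u)|du$ for almost all $g$. Finally, $G\,\partial_g\widetilde\psi=w-\bar w$. \hfill$\Box$\\

Now let $\xi_1,\cdots,\xi_k,\bar\xi_1,\cdots,\bar\xi_l$ be independent standard exponential variables. Let $\psi$ be a $C^1$ function of them with values in $[0,1]$, nondecreasing in each $\xi_j$ and nonincreasing in each $\bar\xi_j$. Let us define
$$w_j=\xi_j\frac{\partial\psi}{\partial\xi_j},\quad
\bar w_j=-\bar\xi_j\frac{\partial\psi}{\partial\bar\xi_j},\quad
J_j=E(w_j+\bar w_j),\quad \rho=\sum_j(w_j-\bar w_j),$$
where terms with an index out of range are 0. Put also
$$U=\bar\xi_1/(\xi_1+\bar\xi_1),\qquad R=E\,V(\psi\mid U).$$
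The term $\rho$ vanishes if $\psi$ is scale invariant in these variables. The quantity $R$ is needed only for uniqueness.

\begin{lemma}\label{space}
We have
\begin{equation}
2V(\psi)+\frac{R^2}{18}\le J_1+3J_2+4\sum_{j\ge3}J_j+2E|\rho|.\label{iso}
\end{equation}
Further, let $N\le\min(k,l)$, $T_j=\sum_{i\le j}\xi_i$, $\bar T_j=\sum_{i\le j}\bar\xi_i$, and
$$\Xi=\sum_{j\le N}\{(T_j+T_{j-1})w_j+(\bar T_j+\bar T_{j-1})\bar w_j\},\qquad
\rho_N=\sum_{j\le N}(w_j-\bar w_j).$$
Then
\begin{equation}
\sum_{j\le N}(2j-1)J_j=E[\,\Xi-(T_N-\bar T_N)\rho_N].\label{identity}
\end{equation}
\end{lemma}

\noindent
{\bf Proof} We apply the Efron--Stein inequality, treating $(\xi_1,\bar\xi_1)$ as one element and bounding its contribution by Lemma \ref{plane}. By (\ref{onedim}), the contribution of $\xi_j$, $j\ge2$, is at most
$$E\Bigl[\frac{1-e^{-\xi_j}}{\xi_j}w_j\Bigr]\le Ew_j-E\Bigl[\frac{\xi_jw_j}{2+\xi_j}\Bigr]\le Ew_j-\frac12(Ew_j)^2.$$
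The last step is the Cauchy--Schwarz inequality together with $E[(2+\xi_j)\partial\psi/\partial\xi_j]\le\sup_{s\ge0}(2+s)e^{-s}=2$. The same bound holds for $\bar\xi_j$. Since
\begin{equation}
E|w_1-\bar w_1|\le E|\rho|+\sum_{j\ge2}J_j,\label{euler}
\end{equation}
we obtain
\begin{equation}
2V(\psi)+\tfrac12J_2^2\le J_1+3\sum_{j\ge2}J_j+E|\rho|.\label{iso0}
\end{equation}

Next we apply the Efron--Stein inequality given $U$. The distribution function $H$ of $\xi_1+\bar\xi_1$ satisfies $H(g)\le\min(1,g^2/2)$ and $1-H(g)=(1+g)e^{-g}$, whence $H(1-H)\le2g^2e^{-g}$. By (\ref{onedim}) and (\ref{euler}),
$$R\le2E|w_1-\bar w_1|+\sum_{j\ge2}J_j\le3J_2+y,\qquad y=3\sum_{j\ge3}J_j+2E|\rho|.$$
As $R\le\frac14$, we get $R^2\le3RJ_2+y/4\le R^2/2+9J_2^2/2+y/4$. Thus $R^2/18\le J_2^2/2+y/36$, and (\ref{iso}) follows from (\ref{iso0}).

For any polynomial $h$, integration by parts gives
$$E[hw_j]=E\bigl[\psi\{(\xi_j-1)h-\xi_j\,\partial h/\partial\xi_j\}\bigr],$$
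and the same holds for $\bar w_j$ with the opposite sign. Therefore $J_j=E[\psi(\xi_j-\bar\xi_j)]$, and
\begin{eqnarray*}
E\,\Xi&=&E\Bigl[\psi\Bigl\{T_N^2-\bar T_N^2-2\sum_{j\le N}(T_j-\bar T_j)\Bigr\}\Bigr],\\
E[(T_N-\bar T_N)\rho_N]&=&E\bigl[\psi\{T_N^2-\bar T_N^2-(2N+1)(T_N-\bar T_N)\}\bigr].
\end{eqnarray*}
In the difference, $\xi_j-\bar\xi_j$ has coefficient $2N+1-2(N-j+1)=2j-1$. This proves (\ref{identity}). \hfill$\Box$\\

We return to the smoothed indicator $\psi(X)$ and condition on $S=k$. Let $z_1<\cdots<z_k$ be the positive $Z_i$, and put
$$\Lambda(z)=-\log\frac{1-F_0(z)}{1-q},\qquad u_i=\Lambda(z_i),\qquad \xi_j=(k-j+1)(u_j-u_{j-1}),$$
with $u_0=0$. Define $\bar u_i$ and $\bar\xi_j$ in the same way from the $l=n-k$ negative $Z_i$, ordered by distance from 0, using $-\log\{F_0(z)/q\}$. By R\'enyi's representation \cite{Ren}, all $\xi_j$ and $\bar\xi_j$ are independent standard exponential variables. As a function of them, $\psi(X)$ satisfies the conditions of Lemma \ref{space}.

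\begin{lemma}\label{transfer}
Let $A$ be monotone and scale invariant. Conditionally on $S=k$,
$$2V(\psi)+\frac{R^2}{18}\le\{1+o(1)\}\,nE\Omega_t+O(n^{-\infty}),$$
uniformly in $A$, $\varepsilon$, $|t|\le\kappa$ and central $k$.
\end{lemma}

\noindent
{\bf Proof} Put $d_i=\partial\psi/\partial u_i\ge0$ and $\bar d_i=-\partial\psi/\partial\bar u_i\ge0$. Then
$$w_j=(u_j-u_{j-1})\sum_{i\ge j}d_i,\qquad \rho=\sum u_id_i-\sum\bar u_i\bar d_i.$$
For $u=\Lambda(z)$, let us define
$$\omega(u)=\frac{\Lambda'(z)v(z)}{1+tv'(z)},\qquad \eta(u)=\frac{\Lambda'(z)\{z+tv(z)\}}{1+tv'(z)},$$
and let $\bar\omega,\bar\eta$ be the absolute values of the analogous functions on the negative side. The chain rule and Euler's relation $\sum x_i\partial_i\psi=0$ give
$$\Omega_t=\sum\omega(u_i)d_i+\sum\bar\omega(\bar u_i)\bar d_i,\qquad
\sum\eta(u_i)d_i=\sum\bar\eta(\bar u_i)\bar d_i.$$
Uniformly in $t$, we have
\begin{equation}
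\omega(u)\sim(1-q)u^2\ \ (u\to0),\quad \omega(u)\ge c\min(u^2,u),\quad |\eta(u)-u|\le C\omega(u).\label{omega}
\end{equation}
Indeed, for $z\le1$ both $u$ and $\eta$ are $z/(1-q)+O(z^2)$, and $\omega$ is of exact order $z^2$ with $\omega\sim z^2/(1-q)$ at 0. For $z\ge1$ we have $\omega\ge cz\Lambda'(z)$ and $\eta\le3z\Lambda'(z)$, while $u\le z\Lambda'(z)$ because $\Lambda$ is convex by log-concavity. The negative side is the same, with $q$ in place of $1-q$. In particular,
\begin{equation}
|\rho|\le C\Omega_t.\label{defect}
\end{equation}

Let $N=\lfloor\sqrt n\rfloor$ and $\Theta=\sum_{j>N}(w_j+\bar w_j)$. By Lemma \ref{space},
$$2V(\psi)+R^2/18\le E\Upsilon,\qquad \Upsilon=\Xi-(T_N-\bar T_N)\rho_N+4\Theta+2|\rho|.$$
We bound $\Upsilon$ on and off the event $\mathcal G=\{|T_N-N|\le N^{2/3},\ |\bar T_N-N|\le N^{2/3}\}$.

On $\mathcal G$ we have $u_N=O(n^{-1/2})$. The function $\omega_N(u)=u^2-(u-u_N)_+^2$ is at most $\min(u^2,2u_Nu)$. Hence $(1-q)\omega_N(u)\le\{1+o(1)\}\omega(u)$ for all $u$; we use the first part of (\ref{omega}) for $u\le n^{-1/4}$ and the second for $u>n^{-1/4}$. Summation by parts gives
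$$\sum_i\omega_N(u_i)d_i=\sum_{j\le N}(u_j+u_{j-1})w_j+2u_N\sum_{j>N}w_j.$$
Also $u_j\ge T_j/k$, $k\sim n(1-q)$ and $2T_N\ge N$. Adding the same bound for the negative side, we get
$$\Xi+N\Theta\le\{1+o(1)\}n\Omega_t\quad\mbox{on }\mathcal G.$$
Since $|\rho_N|\le|\rho|+\Theta$, it follows from (\ref{defect}) that on $\mathcal G$,
$$\Upsilon\le\Xi+(2N^{2/3}+4)(\Theta+|\rho|)\le\{1+o(1)\}n\Omega_t.$$

Off $\mathcal G$ we use $|\Upsilon|\le6(1+T_N+\bar T_N)\sum_j(w_j+\bar w_j)$. Integrating first over $\xi_j$ and using $\int_0^\infty(\partial\psi/\partial\xi_j)d\xi_j\le1$, we have
$$E[(1+T_N+\bar T_N)w_jI_{\mathcal G^c}]\le E\Bigl[\sup_{\xi_j>0}(1+T_N+\bar T_N)\xi_je^{-\xi_j}I_{\mathcal G^c}\Bigr].$$
The right side does not involve $\psi$. On $\mathcal G^c$, either $\xi_j>N^{2/3}/2$, or one of $T_N,\bar T_N$ with $\xi_j$ set to 0 differs from $N$ by more than $N^{2/3}/2$. In the first case $(1+\xi_j)\xi_je^{-\xi_j}=O(n^{-\infty})$. The second has probability at most $C\exp(-cN^{1/3})$ by Bernstein's inequality. By the Cauchy--Schwarz inequality the right side is therefore $O(n^{-\infty})$, uniformly in $j$. The same holds for $\bar w_j$, and summing the $n$ terms completes the proof. \hfill$\Box$\\

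\noindent
{\bf Proof of Theorem 3} (i) For central $j$, let $R_j$ be the value of $R$ for $I_A$ given $S=j$, and put $R_j=0$ otherwise. We average Lemma \ref{transfer} over $S$, integrate over $t$ and let $\varepsilon\to0$. By bounded convergence and (\ref{total}),
\begin{equation}
\int_{-\kappa}^{\kappa}\sum_j\pi_j\Bigl\{2\gamma_j(1-\gamma_j)+\frac{R_j^2}{18}\Bigr\}dt\le\{2+o(1)\}n\Delta_n+O(n^{-\infty}).\label{key}
\end{equation}
By Lemma \ref{layers}, the left side is at least $4\kappa(\Gamma_n-\Delta_n)$. This gives the lower bound. Theorem 1, which is uniform over the $F_t$, shows that $p^*$ attains it.

(ii) Write $\alpha_n$ as in (\ref{level}). By assumption $\pi_k$ is of exact order $n^{-1/2}$, so $k$ is central. In the notation of Lemma \ref{layers}, $\gamma'=\gamma+O(n^{-1})$ uniformly in $t$. Inserting that lemma into (\ref{key}) and cancelling the leading terms, we get
$$\int_{-\kappa}^{\kappa}\Bigl\{(\gamma'-\gamma_k)^2+\frac{\min(x,y)}{\pi_k}+R_k^2\Bigr\}dt\to0.$$
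The probability that the two tests differ and $S\ne k$ is
$$x+y=2\min(x,y)+\pi_k|\gamma'-\gamma_k|,$$
whose integral is therefore $o(\pi_k)$.

Now condition on $S=k$. The function $g(u)=P_t(A_n\mid U=u)$ is nonincreasing with integral $\gamma_k$. Put $e=\int_0^{\gamma_k}(1-g)=\int_{\gamma_k}^1g$. Then
$$R_k=\int_0^1g(1-g)\ge g(\gamma_k)e+\{1-g(\gamma_k)\}e=e.$$
So $A_n$ differs from $\{U<\gamma_k\}$ with probability $2e\le2R_k$. On the other hand, $p^*\le\alpha_n$ means $b/(a+b)\le1/(1+c_{\alpha_n})$, and this threshold is $\gamma+o(1)$ by (\ref{gam}). Both $\xi_1/(na)$ and $\bar\xi_1/(nb)$ tend to 1 in probability, uniformly in $t$, so $b/(a+b)-U\to0$ in probability. Hence the conditional probability that the two tests differ is at most $2R_k+|\gamma_k-\gamma|+o(1)$. Its integral over $t$ tends to 0. \hfill$\Box$\\

For the power we need the following form of Esseen's theorem.

\begin{lemma}\label{esseen}
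Let $W_n$ be a sum of at most $n+1$ independent variables with uniformly bounded fourth moments. Assume that $V(W_n)\ge cn$, that the third cumulant of $W_n$ is $O(\sqrt n)$, and that
$$\sup_{s_1\le|s|\le s_2}|Ee^{isW_n}|=o(n^{-1/2})\quad\mbox{for all }0<s_1<s_2.$$
Then the distribution function of the standardized $W_n$ is $\Phi+o(n^{-1/2})$ uniformly.
\end{lemma}

\noindent
{\bf Proof} Let $\chi_n$ be the characteristic function of the standardized sum. Expanding its logarithm gives $|\chi_n(s)-e^{-s^2/2}|\le Cn^{-1}(|s|^3+s^4)e^{-s^2/4}$ for $|s|\le c'\sqrt n$, if $c'$ is small. The smoothing inequality (\cite{Fe}, Section XVI.3) bounds the error by
$$C\int_{|s|\le B\sqrt n}\frac{|\chi_n(s)-e^{-s^2/2}|}{|s|}ds+\frac{C}{B\sqrt n}.$$
The integral is $o(n^{-1/2})$ for each fixed $B$, and $B$ is arbitrary. \hfill$\Box$\\

\noindent
{\bf Proof of Theorem 4} We replace the alternative by a stochastically larger one with a clipped likelihood ratio. The idea is that of the least favorable pairs of Huber~\cite{Hub}.

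Put $\theta=\theta_n=\delta/(2\sqrt n)$ and $Y=F_\kappa(X)-\frac12$. Under $F_\kappa$, $Y$ is uniform on $(-\frac12,\frac12)$. Under the alternative, $P(Y>y)=\frac12-y+\Psi(y)$, where with $z=F_0^{-1}(\frac12+y)$,
$$\Psi(y)=F_0(z)-F_0(z+\kappa v(z)-\theta)\le\{\theta-\kappa v(z)\}_+\le\{\theta-\kappa v(y)\}_+.$$
Here we used $f_0\le1$, which also implies $|z|\ge|y|$. Fix $0<\kappa'<\kappa$. For large $n$ the last expression is at most $(\theta-\kappa'y^2)_+$.

Let $h\in(0,\frac12)$ solve $\kappa'h(1-h)=\theta$, and put
$$\sigma=2\kappa'h,\qquad g(y)=\max\{-1,\min(1,y/h)\}.$$
The function $\sigma\int_y^{1/2}g$ is nonnegative on $(-\frac12,\frac12)$. It equals $\theta-\kappa'y^2$ for $|y|\le h$ and follows the tangents of this parabola outside, so it dominates $\Psi$. Thus the density $1+\sigma g$ is stochastically larger than the alternative distribution of $Y$. By monotonicity, the power of $\psi_n$ is at most that of the Neyman--Pearson test of the uniform density against $1+\sigma g$, at level $\alpha+o(n^{-1/2})$.

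This test is based on the sum of
$$L_i=\sigma^{-1}\log\{1+\sigma g(Y_i)\}=g(Y_i)-\tfrac12\sigma g(Y_i)^2+O(\sigma^2).$$
Note that $g$ is odd, $\int g^2=1-4h/3$, and $h$ and $\sigma$ are of order $n^{-1/2}$. Under both densities, $L_i$ therefore has variance $1-4h/3+O(n^{-1})$ and third cumulant $O(n^{-1/2})$. The two means differ by $\sigma(1-4h/3)+O(\sigma^3)$.

Under both densities $P(|Y_i|\le h)=2h$, and given this event the law of $L_i$ tends to the uniform law on $[-1,1]$. Hence $|Ee^{isL_i}|\le1-ch$ for $s_1\le|s|\le s_2$, and the $n$-th power of this bound is $O(n^{-\infty})$. By Lemma \ref{esseen}, the Neyman--Pearson power is
$$\Phi\Bigl(\sigma\sqrt{n(1-4h/3)}-z_{1-\alpha}\Bigr)+o(n^{-1/2}).$$
Finally,
$$\sigma\sqrt{n(1-4h/3)}=\delta\,\frac{\sqrt{1-4h/3}}{1-h}=\delta+\frac{\delta^2}{6\kappa'\sqrt n}+O(n^{-1}).$$
Letting $\kappa'$ increase to $\kappa$ proves the theorem. \hfill$\Box$\\

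\noindent
{\bf Proof of Theorem 5} We first allow any $r=n/2+O(\sqrt n)$ and any shift $\theta=O(n^{-1/2})$. Write $X_{(j)}=\theta+F^{-1}(U_{(j)})$ with uniform order statistics $U_{(j)}$, and let $\langle\cdot\rangle$ denote the weighted average over $j$ which defines $M$. Put $\nu=\frac12-F(-\theta)$ and $y_j=U_{(j)}-\frac12+\nu$.

By Bernstein's inequality, with probability $1-O(n^{-\infty})$ all indices $i,j$ in the window satisfy
$$|y_j|\le n^{-1/2}\log n,\qquad |y_j-y_i-(j-i)/n|\le n^{-3/4}\log n.$$
On this event $\langle y^2\rangle=\langle y\rangle^2+m^2/(12n^2)+o(n^{-1})$. Taylor's formula for $F^{-1}$ at $\frac12-\nu$ then gives
$$f(-\theta)M=\langle y\rangle+\{\lambda+o(1)\}\langle y^2\rangle
=\{1+o(1)\}\langle y\rangle+\frac{\lambda m^2}{12n^2}+o(n^{-1}),$$
where the remainders have nonrandom bounds. So, apart from probability $O(n^{-\infty})$, the event $\{M>0\}$ lies between two events of the form
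$$\Bigl\{\langle U\rangle>\frac12-u\Bigr\},\qquad u=\nu+\frac{\lambda m^2}{12n^2}+o(n^{-1}),$$
with $u$ nonrandom.

Represent $U_{(j)}=\sum_{i\le j}\xi_i/\sum_{i\le n+1}\xi_i$ with independent standard exponential $\xi_i$. Let $b_i$ be the fraction of the interval $(r-m/2,r+m/2)$ which lies above $i-1$. The last event becomes $\{W_n>0\}$, where
$$W_n=\sum_{i=1}^{n+1}\Bigl(b_i-\frac12+u\Bigr)\xi_i.$$
Since $m$ is an integer, $\sum b_i=r+\frac12$. Also $\sum b_i(1-b_i)=m/6+O(1)$, and all but $O(\sqrt n)$ of the $b_i$ are 0 or 1. It follows that
$$EW_n=r-\frac n2+(n+1)u,\qquad V(W_n)=\frac n4-\frac m6+O(1),$$
and that the third cumulant $2\sum(b_i-\frac12+u)^3$ is $O(\sqrt n)$. For large $n$ at least $n/2$ coefficients exceed $\frac14$ in absolute value, so $|Ee^{isW_n}|\le(1+s^2/16)^{-n/4}$. Lemma \ref{esseen} now yields
\begin{equation}
P(M>0)=\Phi\left(\frac{r-n/2+n\nu+\lambda m^2/(12n)}{\sqrt{n/4-m/6}}\right)+o(n^{-1/2}).\label{general}
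\end{equation}

Take $r$ as in (\ref{trim}). The size follows on putting $\nu=0$. If $\lambda=0$ and $\theta=\theta_n$, then $n\nu=\delta\sqrt n/2+o(1)$, and the argument of $\Phi$ is
$$\delta-z_{1-\alpha}+\frac{2\delta\beta-\kappa\beta^2}{6\sqrt n}+o(n^{-1/2}).$$
This gives the power.

Finally, the bound (\ref{bound}) is a statistic $M$ with $m=1$ and some $r=n/2+O(\sqrt n)$. Its size under the uniform distribution is exactly $\alpha$, so (\ref{general}) forces $r=n/2-z_{1-\alpha}\sqrt n/2+o(1)$. Applying (\ref{general}) once more gives the power of $p^*$. \hfill$\Box$

\end{document}
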